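\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\bY}{\mathbf Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\smin}{s_{\min}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Mixing bounds for critical point processes,\\ with exact exponents for the Bargmann--Fock field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
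An analytic stationary Gaussian field is determined by its restriction to any ball, so it is not strongly mixing. We show that its critical points can nevertheless be absolutely regular ($\beta$-mixing). We work in any dimension, under spectral assumptions that cover the Bargmann--Fock, Cauchy and twice differentiable Mat\'ern models and exclude band-limited fields. For any two Borel sets, bounded or not, we bound the $\beta$-mixing coefficient of the critical points by the square root of a lattice sum of $|c|^{2-\varepsilon}$, where $c$ is the covariance. The square root can be removed for symmetric sets of indices. When $c(t)=\exp(-|t|^2/2)$, the coefficient between a fixed ball and everything at distance $r$ from it equals $\exp[-\{1/2+o(1)\}r^2]$ for local maxima and $\exp[-\{1+o(1)\}r^2]$ for all critical points. Under explicit polynomial decay of $c$, we deduce tail triviality and a central limit theorem for every local statistic with finite moments. We also obtain a nearly parametric lower bound for estimating the scale of a Bargmann--Fock field from its critical points. The proof converts a singular perturbation of the field into a Cameron--Martin shift with the same effect on the critical points.
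\end{abstract}

\tableofcontents

\section{Introduction}

A spatial point pattern is usually observed once, in a large window. Inference is possible because distant parts of the pattern behave like independent replicates, and mixing coefficients are the usual way to quantify this. They are the input of central limit theorems \cite{Bol}, of coupling arguments \cite{Dou} and of the asymptotic theory of estimating equations \cite{WG}. A bound on them is therefore one of the basic things to establish for a new model; see \cite{PDL} for determinantal point processes.

Chevallier, Coeurjolly and Waagepetersen \cite{CCW} proposed the critical points of a smooth stationary Gaussian field as such a model. They derived its intensity functions and proved a central limit theorem for linear statistics and for a class of bilinear statistics. In their Section~6 they leave its mixing properties as an open question. The present paper addresses that question.

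A Cox process can inherit mixing from its latent field. That route is closed for the basic example of \cite{CCW}, the Bargmann--Fock field. Its sample paths are analytic, so the field on any ball determines the field everywhere, and its strong mixing coefficients are maximal at every distance. Any mixing of the critical points must come from the information lost when only their locations are kept. Enough information need not be lost: Section~\ref{sec:ass} gives a process with rapidly decaying covariance whose critical points outside any bounded interval determine those inside.

Earlier work describes the dependence in two other ways. The first uses moments. It includes correlation functions \cite{AD,AL}, central limit theorems by chaos expansion \cite{EL,ADD,CCW}, and cumulant asymptotics \cite{AGLS}. The second restricts the class of events. Beliaev, Muirhead and Rivera \cite{BMR}, following \cite{RV}, prove a strong mixing bound for events that depend only on the topology of level sets, and monotone events are treated in \cite{MV}. These are the closest results to ours, but they do not cover general events depending on the exact positions of the points. More recent work concerns high maxima \cite{BH} and void probabilities \cite{Heg}. To our knowledge, strong mixing of the Bargmann--Fock critical points was not known even on the line.

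Our first contribution, Theorem~\ref{thm:mix}, holds under either of the spectral conditions of Section~\ref{sec:ass}. Up to local suprema of the covariance $c$, it states that
\[
\beta(A,B)\le\kappa\Big\{\sum_{z\in A,\,y\in B}|c(z-y)|^{2-\varepsilon}\Big\}^{1/2},
\]
where the sum runs over lattice points near $A$ and $B$. Both sets may be unbounded. Apart from $\varepsilon$, this is the Hilbert--Schmidt quantity that governs absolute regularity of Gaussian sequences \cite[Chapter~IV]{IR}. For all critical points, or for all extrema, the bound improves to its square.

Second, Theorem~\ref{thm:BF} shows that both bounds give the exact exponent for the Bargmann--Fock field. On a logarithmic scale, the process of all critical points mixes exactly twice as fast as the process of maxima.

Third, for the infinitely smooth fields in our class, Theorem~\ref{thm:comp} compares the critical point processes of two different covariances in total variation. The two fields themselves may be mutually singular on every open set.

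Section~\ref{sec:back} fixes the notation. Section~\ref{sec:main} states the assumptions and the main results, Section~\ref{sec:stat} gives statistical consequences, and Section~\ref{sec:concl} lists remaining questions. The proofs are in the appendices.

\section{Background on random fields and point processes}\label{sec:back}

\subsection{Gaussian random fields}

Throughout, $X$ is a centered stationary Gaussian field on $\R^d$, $d\ge1$, with unit variance and covariance
\[
c(t)=\int\ee^{\mathrm i\xi^\top t}f(\xi)\dd\xi .
\]
Isotropy is not assumed. The gradient and Hessian are $X'$ and $X''$. The Cameron--Martin space $\cH$ of $X$ contains every real $h\in L^2(\R^d)$ for which
\begin{equation}\label{eq:CM}
\|h\|_{\cH}^2=(2\pi)^{-2d}\int|\hat h(\xi)|^2f(\xi)^{-1}\dd\xi
\end{equation}
is finite; see \cite{Bog} for Gaussian measures. The spectrum of a function is the support of its Fourier transform.

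We write $\jp x=1+|x|$, and $Q_z=z+[-\frac12,\frac12]^d$ for $z\in\Z^d$. For a function $u$ and a set $A\subseteq\R^d$, let
\[
\bar u(z)=\sup_{t\in z+[-2,2]^d}|u(t)|,\qquad
A^+=\{z\in\Z^d:(z+[-1,1]^d)\cap A\neq\emptyset\}.
\]

\subsection{Critical point processes and mixing coefficients}

The index of a critical point is the number of negative eigenvalues of the Hessian. As in \cite{CCW}, for $\cL\subseteq\{0,\dots,d\}$, $\bY_\cL$ is the set of critical points of $X$ with index in $\cL$. The set $\cL$ is \emph{symmetric} if it is invariant under $i\mapsto d-i$. For a function $F$, we denote by $Y_W(F)$ its critical points in $W$, marked with their indices.

Let $\|\mu\|$ be the total variation norm of a signed measure. For Borel sets $A,B\subseteq\R^d$, put
\[
\beta_\cL(A,B)=\tfrac12\big\|\law(\bY_\cL\cap A,\bY_\cL\cap B)-\law(\bY_\cL\cap A)\otimes\law(\bY_\cL\cap B)\big\|.
\]
The strong mixing coefficient $\alpha_\cL(A,B)$ is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over events $E$ and $E'$ determined by $\bY_\cL\cap A$ and $\bY_\cL\cap B$ respectively. One has $\alpha_\cL\le\beta_\cL$.

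\section{Mixing of critical point processes}\label{sec:main}

\subsection{Assumptions and discussion}\label{sec:ass}

We use one or the other of the following conditions.

\begin{itemize}
\item[(C.1)] There are $a\ge1$ and a nondecreasing $\omega:[0,\infty)\to[1,\infty)$, with $\omega(2s)\le a\omega(s)$ and $\omega(s)/\log s\to\infty$ as $s\to\infty$, such that
\[
f(\xi)\ge\ee^{-a\omega(|\xi|)}\quad\text{for all }\xi,\qquad\int\ee^{\omega(|\xi|)}f(\xi)\dd\xi\le a .
\]
\item[(C.2)] The paths of $X$ are almost surely $C^2$ Morse functions, $f(\xi)\ge a^{-1}\jp\xi^{-a}$ for some $a\ge1$, and $c$ is smooth off the origin with each derivative bounded on $\{|t|\ge1\}$.
\end{itemize}

Condition (C.1) is the main case. It implies that $X$ is $C^\infty$. It holds for the Bargmann--Fock covariance $\exp\{-|t|^2/(2\varphi^2)\}$, with $\omega(s)=1+\varphi^2s^2/4$. It also holds, with $\omega(s)=1+s/2$, for the Cauchy covariance $(1+|t|^2)^{-b/2}$, $b>0$, whose spectral density is proportional to $|\xi|^{(b-d)/2}K_{(b-d)/2}(|\xi|)$. Both fields are analytic.

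Condition (C.2) covers Mat\'ern fields with regularity $\nu>2$; see \cite[Sections 2.3 and 3.1]{CCW}. This case is easy, because $\cH$ then contains all smooth compactly supported functions. We include it for completeness.

The lower bound on $f$ cannot be dropped, as an argument of Logan \cite{Log} shows. Take $d=1$ and $f$ smooth and supported in $\{2\le|\xi|\le3\}$, so that $c$ decays faster than any power. Let $X_1,X_2$ be conditionally independent copies of $X$ given the critical points outside $[-r,r]$. Put $Z_i=X_i'$ and let $\tilde Z_i$ be its Hilbert transform. The function $Z_1\tilde Z_2-Z_2\tilde Z_1$ has polynomial growth and spectrum in $[-1,1]$. It vanishes at the common zeros of $Z_1$ and $Z_2$, which have density at least $2/\pi$ by Rice's formula and ergodicity. Jensen's formula allows a density of at most $1/\pi$, so the function is identically zero. Almost surely $Z_i$ and $\tilde Z_i$ have no common real zero, so $Z_1$ and $Z_2$ have the same zeros. Thus the critical points outside $[-r,r]$ determine all the others, for every $r$.

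\subsection{Bounds on the mixing coefficients}

For $\varepsilon\in(0,1)$ define
\[
S_\varepsilon(A,B)=\sum_{z\in A^+}\sum_{y\in B^+}\bar c(z-y)^{2-\varepsilon}.
\]

\begin{theorem}\label{thm:mix}
Assume (C.1) or (C.2), and let $\varepsilon\in(0,1)$. There is $\kappa<\infty$ such that the following holds for all Borel sets $A,B\subseteq\R^d$.\\
(i) For every $\cL$, we have $\beta_\cL(A,B)\le\kappa\,S_\varepsilon(A,B)^{1/2}$.\\
(ii) For every symmetric $\cL$, we have $\beta_\cL(A,B)\le\kappa\,S_\varepsilon(A,B)$.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The next result, proved in Appendix~\ref{app:BF}, shows that neither power of $S_\varepsilon$ can be increased.

\begin{theorem}\label{thm:BF}
Let $c(t)=\exp(-|t|^2/2)$ on $\R^d$. Let $A$ be a bounded Borel set with nonempty interior, and let $B_r=\{t:\operatorname{dist}(t,A)\ge r\}$. Then
\[
\lim_{r\to\infty}\frac{\log\alpha_\cL(A,B_r)}{r^2}=\lim_{r\to\infty}\frac{\log\beta_\cL(A,B_r)}{r^2}=
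\begin{cases}-1/2&\text{if }\cL=\{0\}\text{ or }\cL=\{d\},\\ -1&\text{if }\cL=\{0,\dots,d\}.\end{cases}
\]
When $d=1$, the same holds for $A=(-\infty,0]$ and $B_r=[r,\infty)$.
\end{theorem}

\subsection{Comparison of two covariances}

\begin{theorem}\label{thm:comp}
Let $X$ and $\tilde X$ have covariances $c$ and $\tilde c$, and satisfy (C.1) with the same $\omega$ and $a$. For $\varepsilon\in(0,1)$ there is $\kappa=\kappa(d,\omega,a,\varepsilon)$ such that, for every bounded Borel set $W$,
\[
\big\|\law Y_W(X)-\law Y_W(\tilde X)\big\|\le\kappa\Big\{\sum_{z,y\in W^+}\overline{(c-\tilde c)}(z-y)^{2-\varepsilon}\Big\}^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:thm}.

\subsection{A perturbation result}

Theorems~\ref{thm:mix} and~\ref{thm:comp} have a common source. A small independent Gaussian field $V$ can be chosen so that $X+V$ has exactly independent restrictions to $A$ and $B$. This $V$ has compact support, so for analytic $X$ the laws of $X$ and $X+V$ are mutually singular. The next result says that the law of the critical points still has a first order expansion in the covariance of $V$, uniformly in the window.

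\begin{proposition}\label{prop:key}
Assume (C.1) or (C.2), and let $\theta\in(0,1/4]$. There are an integer $k'$ and a constant $\kappa$ with the following property. Let $\Gamma\in C_c^\infty(\R^d\times\R^d)$ be symmetric, put
\[
\Gamma_{zy}=\|\Gamma\|_{C^{2k'}(Q_z\times Q_y)},\qquad\Delta_\Gamma^2=\sum_{z,y\in\Z^d}\Gamma_{zy}^{2-4\theta},
\]
and suppose that $\Delta_\Gamma\le1/\kappa$. Then there is a kernel $|\Gamma|$, depending only on $\Gamma$, $\theta$ and $k'$, such that:
\begin{itemize}
\item[(i)] For $|q|\le p\le2$, $p|\Gamma|+q\Gamma$ is the covariance of a centered Gaussian field $V_{p,q}$ with $C^3$ paths. We take it independent of $X$.
\item[(ii)] If $\Gamma$ is supported in $(K_1\times K_2)\cup(K_2\times K_1)$, with $K_1,K_2$ disjoint compact sets, then $|\Gamma|$ vanishes on $K_1\times K_2$.
\item[(iii)] For every bounded Borel set $W$ there are signed measures $\mu,\nu$, of norm at most $\kappa\Delta_\Gamma$, such that for $|q|\le p\le2$,
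\[
\big\|\law Y_W(X+V_{p,q})-\law Y_W(X)-p\mu-q\nu\big\|\le\kappa\Delta_\Gamma^2 .
\]
\end{itemize}
Under (C.1), $k'$ and $\kappa$ depend only on $d$, $\omega$, $a$ and $\theta$.
\end{proposition}

Here $|\Gamma|$ is an operator absolute value, not a pointwise one. The proof occupies Appendices~\ref{app:shift}--\ref{app:key} and has three steps. We first reveal a noisy observation of $X'$, which locates a small set $S$ containing the critical points. We then replace $V$ by an element of $\cH$ that agrees with it on $S$ to very high precision. Finally we remove the remaining error exactly, by a second shift that depends on the critical points themselves. The Kac--Rice formula justifies this last shift.

\section{Statistical consequences}\label{sec:stat}

Let $W_n=[-n/2,n/2]^d$. A \emph{local statistic} is a real measurable function $T$ of $\bY_\cL\cap K$, for some bounded $K$. No continuity or particular form is required. Examples are pair counts down to distance zero, empty space and nearest neighbor indicators, and counts of components or cycles in a geometric graph on $\bY_\cL\cap K$.

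\begin{corollary}\label{cor:clt}
Assume (C.1) or (C.2), and $|c(t)|=O(|t|^{-b})$ as $|t|\to\infty$.\\
(i) If $b>d/2$, the tail $\sigma$-field $\bigcap_r\sigma\{\bY_\cL\setminus B(0,r)\}$ is trivial.\\
(ii) Suppose that $b>3d/2$, or that $\cL$ is symmetric and $b>d$. Let $T$ be a local statistic with finite moments of all orders, and put $T_z=T(\bY_\cL-z)$. Then $v=\sum_{z\in\Z^d}\Cov(T_0,T_z)$ converges absolutely, $v\ge0$, and
\[
n^{-d/2}\sum_{z\in W_n\cap\Z^d}(T_z-\E T_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,v).
\]
\end{corollary}

Theorem~\ref{thm:comp} limits what any estimator can achieve.

\begin{corollary}\label{cor:lower}
Let $\PP_\varphi$ correspond to the Bargmann--Fock field with scale $\varphi>0$. Fix $\varphi$ and $\epsilon>0$, and put $\varphi_n=\varphi+n^{-d/2-\epsilon}$. Then every sequence of estimators $\hat\varphi_n$ based on $Y_{W_n}(X)$ satisfies
\[
\liminf_{n\to\infty}\ \max_{\varphi'\in\{\varphi,\varphi_n\}}\PP_{\varphi'}\big(|\hat\varphi_n-\varphi'|\ge\tfrac12n^{-d/2-\epsilon}\big)\ge\tfrac12 .
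\]
\end{corollary}

In this model the intensity is proportional to $\varphi^{-d}$, so the intensity estimator of \cite{CCW} estimates $\varphi$ at rate $n^{-d/2}$. No use of the exact positions and indices can improve that exponent. Both corollaries are proved in Appendix~\ref{app:BF}.

\section{Conclusion and perspectives}\label{sec:concl}

Under (C.1) or (C.2), and with enough decay of the covariance, critical point processes are absolutely regular, whether or not the latent field is. Three questions remain. First, our constants are not explicit, and we do not know whether $\varepsilon$ can be removed when derivatives of $c$ are included in $S_\varepsilon$. Second, for polynomially decaying covariances the bounds need not be sharp, since the critical points depend only on $X'$, whose covariance may decay faster than $c$. Third, band-limited fields, including random waves, are outside our assumptions. Section~\ref{sec:ass} shows that mixing can fail for them, and we do not determine when it holds.

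\appendix

\section{Proofs of Theorems~\ref{thm:mix} and~\ref{thm:comp}}\label{app:thm}

Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^d$ such that the functions $\chi_z=\chi(\cdot-z)$, $z\in\Z^d$, sum to one. Then $\chi_A=\sum_{z\in A^+}\chi_z$ equals one on an open set $U_A\supseteq A$. We apply Proposition~\ref{prop:key} with $\theta=\varepsilon/6$. The symbol $\lesssim$ hides constants that do not depend on $A$, $B$ or $W$.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
By martingale convergence, $\beta_\cL(A,B)$ is the limit of $\beta_\cL(A\cap W_n,B\cap W_n)$. So we may assume that $A$ and $B$ are bounded. We may also assume that $S_\varepsilon(A,B)$ is smaller than any fixed constant. Since $c(0)=1$, this forces $|z-y|_\infty\ge3$ for $z\in A^+$ and $y\in B^+$. The supports of $\chi_A$ and $\chi_B$ are then at distance at least one. Set
\[
\Gamma(s,t)=\{\chi_A(s)\chi_B(t)+\chi_B(s)\chi_A(t)\}\,c(s-t).
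\]
Every derivative of $c$ is bounded on $\{|t|\ge1\}$. On a cube we have the interpolation inequality $\|u\|_{C^j}\lesssim\|u\|_{C^0}^{1-j/l}\|u\|_{C^l}^{j/l}$. Taking $l$ large, the $C^{2k'}$ norm of $c$ on $z-y+[-2,2]^d$ is $\lesssim\bar c(z-y)^{1-\theta}$. Since $(1-\theta)(2-4\theta)\ge2-\varepsilon$, we obtain
\begin{equation}\label{eq:DS}
\Delta_\Gamma^2\lesssim S_\varepsilon(A,B).
\end{equation}

Let $P_{p,q}$ be the joint law of the two unmarked patterns of critical points of $X+V_{p,q}$ with index in $\cL$, in $A$ and in $B$. Pushing forward Proposition~\ref{prop:key}(iii) gives
\begin{equation}\label{eq:exp}
P_{p,q}=P_{0,0}+p\mu+q\nu+O(\Delta_\Gamma^2),\qquad\|\mu\|+\|\nu\|\lesssim\Delta_\Gamma .
\end{equation}
By Proposition~\ref{prop:key}(ii), the covariance of $X+V_{p,q}$ is $(1+q)c(s-t)$ on $U_A\times U_B$. On $U_A\times U_A$ and $U_B\times U_B$ it does not depend on $q$. In particular $P_{p,-1}$ is a product measure.

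We use the following observation. Suppose that $\|P_{0,0}-\pi_1\otimes\pi_2\|\le x$, where $\pi_1,\pi_2$ are signed measures of total mass one and norm at most three. Then the marginals of $P_{0,0}$ are within $x$ of $\pi_1$ and $\pi_2$, so $\beta_\cL(A,B)\lesssim x$.

(i) Apply the observation to $P_{1,-1}$, using \eqref{eq:DS} and \eqref{eq:exp}.

(ii) Changing the sign of the field on $U_B$ replaces $1+q$ by $-(1+q)$. It does not change the patterns, because $\cL$ is symmetric and the field is almost surely Morse. Hence $P_{2,0}=P_{2,-2}$, and \eqref{eq:exp} gives $\|\nu\|\lesssim\Delta_\Gamma^2$. Consequently
\[
P_{0,0}=2P_{1,-1}-P_{2,-1}+O(\Delta_\Gamma^2).
\]
Write $P_{1,-1}=\pi_1\otimes\pi_2$ and $P_{2,-1}=(\pi_1+\lambda_1)\otimes(\pi_2+\lambda_2)$, where the factors are the marginals. By \eqref{eq:exp}, $\|\lambda_i\|\lesssim\Delta_\Gamma$. Moreover
\[
2P_{1,-1}-P_{2,-1}=(\pi_1-\lambda_1)\otimes(\pi_2-\lambda_2)-2\lambda_1\otimes\lambda_2 .
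\]
The observation now gives $\beta_\cL(A,B)\lesssim\Delta_\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Take $\Gamma(s,t)=\chi_W(s)\chi_W(t)(\tilde c-c)(s-t)$. As for \eqref{eq:DS}, $\Delta_\Gamma$ is at most a constant times the right-hand side of the theorem, which we may assume small. The fields $X+V_{1/2,1/2}$ and $\tilde X+V_{1/2,-1/2}$ have the same covariance on $U_W$. Apply Proposition~\ref{prop:key}(iii) to each of them.
\end{proof}

\section{A shift that depends on the critical points}\label{app:shift}

We recall the Kac--Rice formula. Let $Z$ be a Gaussian field with $C^3$ paths, not necessarily centered. Suppose that $Z'(x)=\{Z'(x_1),\dots,Z'(x_l)\}$ has a density $\pi_x$ for every tuple $x$ of distinct points. Then $Z$ is almost surely Morse \cite[Proposition~6.5]{AW}, and for Borel $g\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{x:\,Z'(x)=0}^{\neq}g(x,Z)=\int\pi_x(0)\,\E\Big\{g(x,Z)\prod_i|\det Z''(x_i)|\ \Big|\ Z'(x)=0\Big\}\dd x .
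\end{equation}
The conditional law is defined by Gaussian regression. For bounded continuous $g$, and $x$ restricted to a compact set of distinct tuples, this is \cite[Theorem~6.4]{AW}. Both sides then define finite measures in $(x,Z)$, so the identity extends to Borel $g$.

The next lemma pairs opposite shifts, as in the classical inequality for shifted symmetric sets in Gauss space. The point is that \eqref{eq:KR} allows a different shift for each configuration.

\begin{lemma}\label{lem:shift}
Let $Z$ be as above, with $C^\infty$ paths and Cameron--Martin space $\cH_Z$. Let $W$ be compact, $w\in C^3(\R^d)$ and $r_0\ge0$, and let $\cG$ be a Borel set of paths. Suppose that for each finite $x\subset W$ there is $h\in\cH_Z$, of norm at most $r_0$, with the following property: whenever $F\in\cG$ has critical set $x$ in $W$, so do both functions $F\pm(w-h)$, with the same Hessians as $F$ on $x$. Then
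\[
\|\law Y_W(Z+w)-\law Y_W(Z)\|\le4\{r_0^2+\PP(Z\notin\cG)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
On marked configurations of $l$ points, use Lebesgue measure divided by $l!$, times counting measure on the marks. For a marked configuration $x$ put
\[
\Psi(F)=\mathbf 1\{Y_W(F)=x\}\prod_i|\det F''(x_i)|,\qquad\Psi_0=\Psi\mathbf 1_{\cG}.
\]
Let $Z^0$ have the law of $Z$ given $Z'(x)=0$. By \eqref{eq:KR}, the laws of $Y_W(Z\pm w)$, of $Y_W(Z)$, and of $Y_W(Z)$ restricted to $\{Z\in\cG\}$ have densities
\begin{gather*}
p_\pm(x)=\pi_x\{\mp w'(x)\}\,\E\{\Psi(Z\pm w)\mid Z'(x)=\mp w'(x)\},\\
p(x)=\pi_x(0)\,\E\Psi(Z^0),\qquad p_0(x)=\pi_x(0)\,\E\Psi_0(Z^0).
\end{gather*}
For the empty configuration there is no conditioning and $\pi_x=1$.

Fix $x$ with $p_0(x)>0$ and take the corresponding $h$. Necessarily $h'(x)=w'(x)$. Write $h=h_0+h_1$, where $h_0$ is the orthogonal projection of $h$ on $\{u\in\cH_Z:u'(x)=0\}$. This subspace is the Cameron--Martin space of $Z^0$. By Gaussian regression, $Z$ given $Z'(x)=\mp w'(x)$ has the law of $Z^0\mp h_1$, and
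\[
\pi_x\{w'(x)\}\,\pi_x\{-w'(x)\}=\pi_x(0)^2\,\ee^{-\|h_1\|^2}.
\]
Since $Z^0\mp h_1\pm w=(Z^0\pm h_0)\pm(w-h)$, the hypothesis gives
\[
p_\pm(x)\ge\pi_x\{\mp w'(x)\}\,\E\Psi_0(Z^0\pm h_0).
\]
The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\E\Psi_0(Z^0+h_0)\,\E\Psi_0(Z^0-h_0)\ge\ee^{-\|h_0\|^2}\{\E\Psi_0(Z^0)\}^2 .
\]
Therefore $g:=\sqrt{p_+p_-}\ge\ee^{-r_0^2/2}p_0$. This inequality is pointwise, so $h$ need not depend measurably on $x$.

Let $\epsilon=1-\ee^{-r_0^2/2}\PP(Z\in\cG)$. Both $g$ and $p$ have integral at most one, and they dominate a common function of integral $1-\epsilon$. Hence $\|g-p\|_1\le2\epsilon$. Also
\[
\|p_+-g\|_1\le\|\sqrt{p_+}-\sqrt{p_-}\|_2=\Big(2-2\int g\Big)^{1/2}\le\sqrt{2\epsilon}.
\]
The result follows because $\epsilon\le\min\{1,r_0^2+\PP(Z\notin\cG)\}$.
\end{proof}

\section{Scales and good sample paths}\label{app:good}

In this appendix and the next we assume (C.1) and fix $\theta\in(0,1/4]$. We write
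\[
[u]_j(x)=\max_{|\alpha|\le j}|\partial^\alpha u(x)|,\qquad\|u\|_{j,z}=\sup_{Q_z}\,[u]_j,
\]
and $\smin$ for the smallest singular value of a matrix.

\subsection{Preliminaries}

Let $\psi$ be the characteristic function of a smooth even probability density supported in $B(0,1/d)$. It is a real Schwartz function with spectrum in the unit ball, $\psi(0)=1$, and $\psi\ge\cos1$ on $[-1,1]^d$. Put $\psi_x=\psi(\cdot-x)$.

For $\Lambda\in\{1,2,4,\dots\}$ and $F$ of polynomial growth, define $F_\Lambda$ by $\hat F_\Lambda=\Upsilon(\cdot/\Lambda)\hat F$. Here $\Upsilon$ is a smooth even cutoff with values in $[0,1]$, equal to one on $B(0,1)$ and supported in $B(0,2)$.

We record three facts.

(F1) For each $M\ge3$ there is $b_M=b_M(d,a)$ with the following property. If $\varrho\in(0,1/2]$ and $\Lambda$ is the smallest dyadic number with $\ee^{-\omega(\Lambda)/8}\le\varrho$, then $f\gtrsim\varrho^{b_M}$ on $B(0,2dM\Lambda+1)$. Indeed, either $\Lambda=1$ or $\omega(\Lambda)\le a\omega(\Lambda/2)\le8a\log(1/\varrho)$, and the doubling property bounds $\omega(2dM\Lambda+1)/\omega(\Lambda)$.

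(F2) For each $n$ there is $b_n'=b_n'(d)$ with the following property. Let $\eta\le1\le R$, and let $x_1,\dots,x_n$ lie in a ball of radius $2R$ at mutual distances at least $\eta/2$. Then the joint density of $\{X'(x_i),X''(x_i)\}_{i\le n}$ is $\lesssim(R/\eta)^{b'_n}$. To see this, consider the functions
\[
\sum_iP_i(x)\,\psi_{x_i}(x)\prod_{j\ne i}|x-x_j|^4,\qquad\deg P_i\le2 .
\]
They realize any prescribed derivatives of order at most two at the $x_i$. By \eqref{eq:CM}, data of unit size are realized with $\cH$-norm at most a constant times a fixed power of $R/\eta$. By duality, the inverse covariance matrix is bounded in the same way.

(F3) Let $0<t\le1\le L$. Suppose that $F''$ is $L$-Lipschitz on $B(x,1)$ and $\smin F''(x)\ge t$. If $|F'(x)|\le t^2/(4L)$, then $F$ has a critical point $\zeta$ with $|\zeta-x|\le2|F'(x)|/t$ and $\smin F''(\zeta)\ge t/2$. If $F'(x)=0$, there is no other critical point at distance less than $t/L$. The first claim follows from the contraction principle for $y\mapsto y-F''(x)^{-1}F'(y)$, and the second from Taylor's formula.

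\subsection{Choice of parameters}

A \emph{profile} is a positive sequence $(\delta_z)_{z\in\Z^d}$ such that
\[
\delta_y\le\jp{y-z}^d\delta_z\quad\text{for all }y,z,\qquad\Delta:=\Big(\sum_z\delta_z^2\Big)^{1/2}\le\delta_0 .
\]
The number $\delta_z$ will bound the variance of the perturbation near $z$. We attach four scales to it:
\[
\sigma_z=\delta_z^{s},\qquad\tau_z=\delta_z^{\gamma},\qquad\eta_z=\delta_z^{\gamma'},\qquad R_z=\delta_z^{-\lambda}.
\]
The parameters are chosen in the following order.
\begin{enumerate}
\item $s=\theta/(2d+4)$, $N=77d(b_3+1)+21$ and $m=d(N+3)$.
\item An integer $M\ge3$ with $s(M-2)/2\ge N+2$. Put $b=4dM+2d+1$ and $b_*=b_M(b+1)$.
\item $\gamma\in(0,s/4]$ with $\gamma(2b+b_*+1)\le\theta$, and then an integer $n\ge10/\gamma$.
\item $\gamma'\in(0,\gamma/2]$ with $\gamma'b_n'\le1$, and then an integer $M'$ with $\gamma'(M'-2)\ge N+2$. Put $k=\max(M,nM')$.
\item $\lambda>0$ so small that $R_z^C\le\tau_z^{-1}$ for each of the finitely many exponents $C$ met below. These exponents depend only on the preceding parameters.
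\item Finally, $\delta_0$ sufficiently small.
\end{enumerate}
From now on, constants in $\lesssim$ depend on $d,\omega,a,\theta$ and the parameters in items 1--5. They do not depend on $\delta_0$, the profile or the window. We often use
\begin{equation}\label{eq:conv}
\sum_z\jp{y-z}^{-m}\delta_z^{\,r}\lesssim\delta_y^{\,r}\qquad(|r|\le N+1).
\end{equation}

\subsection{Good paths}

A smooth function $F$ is \emph{good} if the following holds for every $z\in\Z^d$.
\begin{itemize}
\item[(G1)] For all $x\in\R^d$ and all dyadic $\Lambda$,
\[
[F]_{k+2}(x)\le R_z\jp{x-z},\qquad[F-F_\Lambda]_{k+2}(x)\le\ee^{-\omega(\Lambda)/8}R_z\jp{x-z}.
\]
\item[(G2)] $\max(|F'|,\smin F'')>\delta_z^9$ on $Q_z$, and $|F'|>\delta_z^9$ on $\partial Q_z$.
\item[(G3)] The set $\Omega_z=\{x\in B(z,R_z):|F'(x)|\le\tau_z,\ \smin F''(x)\le\tau_z\}$ does not contain $n$ points at mutual distances at least $\eta_z$.
\end{itemize}
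Under (G1), $F'$ and $F''$ have Lipschitz constants $\lesssim R_z^2$ on $B(z,2R_z)$, and $\lesssim R_z$ within distance one of $Q_z$.

\begin{lemma}\label{lem:good}
$\PP(X\text{ is not good})\lesssim\sum_z\delta_z^8$.
\end{lemma}

\begin{proof}
Fix $z$ and drop it from the scales. By (C.1),
\[
\Var\partial^\alpha(X-X_\Lambda)(x)\le\int_{|\xi|>\Lambda}|\xi|^{2|\alpha|}f(\xi)\dd\xi\le C_\alpha\,\ee^{-\omega(\Lambda)/2}.
\]
Sobolev embedding and Gaussian moment bounds give, for every $p$ and $y$,
\[
\E\|X\|_{k+2,y}^p\le C_p,\qquad\E\|X-X_\Lambda\|_{k+2,y}^p\le C_p\,\ee^{-p\omega(\Lambda)/4}.
\]
Apply Markov's inequality and sum over $y$ and $\Lambda$. For $p$ large, (G1) fails at $z$ with probability $\lesssim R^{-p}\le\delta^8$.

Suppose that (G1) holds and (G3) fails at $z$. Take a grid of mesh $\tau/R^2$ in $B(z,2R)$. It has $\lesssim(R^3/\tau)^d$ points. Among them are $n$ points, at mutual distances at least $\eta/2$, where $|X'|\lesssim\tau$, $\smin X''\lesssim\tau$ and $\|X''\|\lesssim R^2$. At one point these constraints define a set of gradients and symmetric matrices of volume $\lesssim\tau^{d+1}R^{C}$, by Weyl's integration formula. By (F2) and a union bound, the probability is
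\[
\lesssim\tau^nR^{C}\eta^{-b_n'}\le\delta^{10}\delta^{-1}\delta^{-1}=\delta^8 .
\]

The same argument with one point, and $\delta^9$ in place of $\tau$, bounds the probability that the first part of (G2) fails by $O(R^C\delta^9)$. For the second part, use a grid of mesh $\delta^9/R^2$ on $\partial Q_z$. It has $\lesssim(R^2/\delta^9)^{d-1}$ points, and each contributes $O(\delta^{9d})$.
\end{proof}

\subsection{A noisy observation}\label{sec:obs}

Let $W=\bigcup_{y\in I}Q_y$, with $I$ finite. Divide each $Q_y$, $y\in I$, into $\lceil\sigma_y^{-2}\rceil^d$ equal closed cubes. At the center $x_j$ of each small cube observe
\[
O_j=X'(x_j)+\sigma_y^2\,\xi_j,
\]
where the $\xi_j$ are independent standard Gaussian vectors, independent of everything else. Let $S_y$ be the union of the small cubes of $Q_y$ for which $|O_j|\le2\sigma_y$. The family $S=(S_y)_{y\in I}$ takes finitely many values.

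Let $\cG_S$ be the set of good $F$ such that, for all $y\in I$,
\begin{equation}\label{eq:S}
\{x\in Q_y:|F'(x)|\le\sigma_y\}\subseteq S_y\subseteq\{x\in Q_y:|F'(x)|\le3\sigma_y\}.
\end{equation}
For good $X$, the gradient oscillates by at most $\sigma_y/2$ on each small cube. So \eqref{eq:S} holds for $X$ unless some $|\xi_j|$ exceeds $1/(2\sigma_y)$. With Lemma~\ref{lem:good},
\begin{equation}\label{eq:bad}
\PP(X\notin\cG_S)\lesssim\sum_z\delta_z^8\le\Delta^8 .
\end{equation}

Given $O=(O_j)$, the field $X$ is Gaussian. Its Cameron--Martin space is $\cH$, with the equivalent norm
\begin{equation}\label{eq:normO}
\|h\|_O^2=\|h\|_\cH^2+\sum_{y\in I}\sum_{x_j\in Q_y}\sigma_y^{-4}|h'(x_j)|^2\lesssim\|h\|_\cH^2+\sum_y\delta_y^{-\theta}\|h\|_{1,y}^2 .
\end{equation}

\section{Interpolation at the critical points}\label{app:interp}

\subsection{Lagrange functions}

We build interpolating functions from the path itself. The determinant used below is the classical Bezoutian of Kronecker's interpolation formula for polynomial systems. Let $\zeta$ be a nondegenerate critical point of $F$, and set
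\[
A_\zeta(x)=\int_0^1F''\{\zeta+r(x-\zeta)\}\dd r,\qquad L_\zeta(x)=\frac{\det A_\zeta(x)}{\det F''(\zeta)} .
\]
Then $L_\zeta(\zeta)=1$ and $F'(x)=A_\zeta(x)(x-\zeta)$. Multiplying by the adjugate matrix gives
\begin{equation}\label{eq:adj}
|\det A_\zeta(x)|\,|x-\zeta|\le\|A_\zeta(x)\|^{d-1}|F'(x)|.
\end{equation}
So $L_\zeta$ vanishes at every other critical point, however many there are.

\begin{lemma}\label{lem:block}
Let $F$ be good, $l\in\{3,M\}$, $t\in(0,1]$ and $\varrho\in(0,1/2]$. Let $\zeta\in B(z,2R_z)$ be a critical point with $\smin F''(\zeta)\ge t$. For a function $v$ put $T=(R_z^2/t)^{2dl}\,[v]_{l-1}(\zeta)$. There are smooth functions $g_\zeta v$ and $h_\zeta v$, depending linearly on the derivatives of $v$ of order less than $l$ at $\zeta$, such that:
\begin{itemize}
\item[(a)] The derivatives of $v-g_\zeta v$ of order less than $l$ vanish at $\zeta$.
\item[(b)] $[g_\zeta v]_2(x)\lesssim T\,\{|F'(x)|/|x-\zeta|\}^{l-2}$ for $x\ne\zeta$.
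\item[(c)] For every $r>0$ and $y\in\Z^d$,
\[
\|g_\zeta v\|_{k,y}+\varrho^{-1}\|g_\zeta v-h_\zeta v\|_{k,y}\le C_r\,T\jp{y-\zeta}^{-r}.
\]
\item[(d)] $f\gtrsim\varrho^{b_l}$ on the spectrum of $h_\zeta v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of degree $l-1$ of $v/(\psi_\zeta L_\zeta^l)$ at $\zeta$, and put $g_\zeta v=P\psi_\zeta L_\zeta^l$. This gives (a).

By (G1), $[L_\zeta]_k(x)\lesssim(R_z^2\jp{x-\zeta}/t)^d$. Hence the coefficients of $P$ in powers of $x-\zeta$ are $\lesssim(R_z^2/t)^{dl}[v]_{l-1}(\zeta)$. The rapid decay of $\psi$ gives the bound on $g_\zeta v$ in (c). Each derivative of $g_\zeta v$ of order at most two contains the factor $L_\zeta^{l-2}$, so (b) follows from \eqref{eq:adj}.

Take $\Lambda$ as in (F1). Define $h_\zeta v$ by replacing $F$ with $F_\Lambda$ in $A_\zeta$, keeping $P$ and the denominator of $L_\zeta$ unchanged. The second bound in (G1) gives the rest of (c). The entries of the modified matrix have spectrum in $B(0,2\Lambda)$. So $h_\zeta v$ has spectrum in $B(0,2dl\Lambda+1)$, and (F1) gives (d).
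\end{proof}

\subsection{Approximate interpolation on $S$}

Put $k'=k+2d$. Let $\HH$ be the Hilbert space of $u\in H^{k'}_{\mathrm{loc}}(\R^d)$ for which
\[
\|u\|_\HH^2=\sum_z\delta_z^{-2\theta}\|u\|^2_{H^{k'}(Q_z)}
\]
is finite. Call $w\in C^3(\R^d)$ \emph{negligible} if, for every $y\in I$,
\[
|w'|\le\sigma_y/2\ \text{ on }Q_y,\qquad[w]_2\le\delta_y^N\ \text{ on }S_y .
\]

\begin{lemma}\label{lem:approx}
Suppose that $\cG_S\ne\emptyset$. There is a linear map $H:\HH\to\cH$, depending on the observation only through $S$, such that $\|Hu\|_O\lesssim\|u\|_\HH$. Moreover $u-Hu$ is negligible whenever $\|u\|_{k,z}\le\delta_z^{1/4}$ for all $z$.
\end{lemma}

Near almost degenerate critical points the Lagrange functions are too large. There we use Kergin interpolation \cite{Ker,Mic}, which was applied to clusters of critical points in \cite{GS,AGLS}. For nodes $x_0,\dots,x_p$ and $u\in C^p(\R^d)$, the Kergin polynomial is
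\[
\Pi u(x)=\sum_{j=0}^p\int_{\Sigma_j}D^ju\Big(\sum_{i\le j}r_ix_i\Big)(x-x_0,\dots,x-x_{j-1})\dd r,
\]
where $\Sigma_j$ is the standard $j$-simplex, with total mass $1/j!$. If a node is repeated $M'$ times, the derivatives of $u-\Pi u$ of order less than $M'$ vanish there.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Fix one $F\in\cG_S$ for each value of $S$.

\emph{Step 1: a local decomposition.} Fix $z$ and drop it from the scales. Let $u\in C^k$ have compact support in $z+(-1,1)^d$, and write $\|u\|$ for its $C^k$ norm.

Choose a maximal $\eta$-separated subset of $\Omega_z$. By (G3) it has fewer than $n$ points. Repeat each of them $M'$ times and let $\Pi$ be the associated Kergin operator, with $\Pi=0$ if $\Omega_z$ is empty. Put
\[
u_0=\psi_z\,\Pi(u/\psi_z),\qquad v=u-u_0,
\]
where $u/\psi_z$ is extended by zero. The coefficients of the polynomial in powers of $x-z$ are $\lesssim R^k\|u\|$. So for every $r$,
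\begin{equation}\label{eq:v}
\|u_0\|_{k,y}+\|v\|_{k,y}\le C_r\,\tau^{-1}\jp{y-z}^{-r}\|u\|.
\end{equation}
Every point of $\Omega_z$ is within $\eta$ of a node. Taylor's formula therefore gives
\begin{equation}\label{eq:vOm}
[v]_2\lesssim\tau^{-1}\eta^{M'-2}\|u\|\quad\text{on }\Omega_z .
\end{equation}

Let $\mathcal Z$ be the set of critical points $\zeta\in B(z,R+1)$ of $F$ with $\smin F''(\zeta)\ge\tau/2$. By (F3) their mutual distances are $\gtrsim\tau/R^2$, so $\#\mathcal Z\lesssim\tau^{-2d}$. Apply Lemma~\ref{lem:block} with $l=M$, $t=\tau/2$ and $\varrho=\tau^{b+1}$, and define
\[
H_zu=u_0+\sum_{\zeta\in\mathcal Z}h_\zeta v,\qquad
E_zu=\sum_{\zeta\in\mathcal Z}(g_\zeta v-h_\zeta v),\qquad
J_zu=v-\sum_{\zeta\in\mathcal Z}g_\zeta v .
\]
These maps are linear, and $u=H_zu+E_zu+J_zu$. We have $(2R^2/\tau)^{2dM}\lesssim\tau^{-4dM}$ and $\jp{y-z}\le\jp{y-\zeta}\jp{\zeta-z}$. So \eqref{eq:v} and Lemma~\ref{lem:block}(c) give, for every $r$,
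\begin{equation}\label{eq:loc}
\begin{aligned}
\|H_zu\|_{k,y}+\|J_zu\|_{k,y}&\le C_r\,\tau^{-b}\jp{y-z}^{-r}\|u\|,\\
\|E_zu\|_{k,y}&\le C_r\,\tau\jp{y-z}^{-r}\|u\|.
\end{aligned}
\end{equation}
Moreover $f\gtrsim\tau^{b_*}$ on the spectrum of $H_zu$.

\emph{Step 2: $J_zu$ is very small on $S$.} We claim that
\begin{equation}\label{eq:J}
[J_zu]_2(x)\lesssim\delta_z^N\jp{y-z}^{-m}\|u\|\qquad(x\in S_y).
\end{equation}
If $x\notin B(z,R)$, this follows from \eqref{eq:loc} with $r=m+(N+1)/\lambda$.

Let $x\in B(z,R)$. By \eqref{eq:S}, $|F'(x)|\le3\sigma_y\lesssim R^d\sigma$. By Lemma~\ref{lem:block}(b), the points $\zeta\in\mathcal Z$ with $|x-\zeta|>\sigma^{1/2}$ contribute in total
\[
\lesssim\tau^{-b}R^{dM}\sigma^{(M-2)/2}\|u\|.
\]
Since $\sigma\le\tau^4$, at most one $\zeta\in\mathcal Z$ lies within $\sigma^{1/2}$ of $x$. There are two cases.

If there is such a $\zeta$, Lemma~\ref{lem:block}(a) and Taylor's formula give
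\[
[v-g_\zeta v]_2(x)\lesssim\tau^{-b}\sigma^{(M-2)/2}\|u\|.
\]

If there is none, then $\smin F''(x)\le\tau$. Otherwise (F3) would give a point of $\mathcal Z$ at distance $\lesssim R^d\sigma/\tau$ from $x$, and this is less than $\sigma^{1/2}$. Also $|F'(x)|\le\tau$. So $x\in\Omega_z$ and \eqref{eq:vOm} applies.

In both cases the choices of $M$, $M'$ and $\lambda$ give $[J_zu]_2(x)\lesssim\delta_z^NR^{-m}\|u\|$. This proves \eqref{eq:J}.

\emph{Step 3: removing the error $E_z$.} For $u$ with $\sup_z\|u\|_{k,z}<\infty$, put $Eu=\sum_zE_z(\chi_zu)$. By \eqref{eq:loc},
\[
\|Eu\|_{k,y}\lesssim\delta_0^\gamma\sum_z\jp{y-z}^{-m}\|u\|_{k,z}.
\]
The convolution of $\jp\cdot^{-m}$ with itself is $\lesssim\jp\cdot^{-m}$. So for small $\delta_0$ the series $\tilde u=\sum_{j\ge0}E^ju$ converges, and
\begin{equation}\label{eq:ut}
\|\tilde u\|_{k,y}\lesssim\sum_z\jp{y-z}^{-m}\|u\|_{k,z}.
\end{equation}
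Define $Hu=\sum_zH_z(\chi_z\tilde u)$. Since $u=\tilde u-E\tilde u$, we have
\[
u-Hu=\sum_zJ_z(\chi_z\tilde u).
\]
Suppose that $\|u\|_{k,z}\le\delta_z^{1/4}$ for all $z$. Then $\|\chi_z\tilde u\|_{C^k}\lesssim\delta_z^{1/4}$ by \eqref{eq:ut} and \eqref{eq:conv}. By \eqref{eq:J}, $[u-Hu]_2\lesssim\delta_y^{N+1/4}$ on $S_y$. By \eqref{eq:loc} and $\gamma b\le1/8$, we get $\|u-Hu\|_{k,y}\lesssim\delta_y^{1/8}$. Since $s<1/8$, the function $u-Hu$ is negligible for small $\delta_0$.

\emph{Step 4: the norm of $H$.} Put $a_z=\tau_z^{-b}\|\chi_z\tilde u\|_{C^k}$ and $I_j=\{z:2^{-j-1}<\tau_z\le2^{-j}\}$. By \eqref{eq:loc} and Young's inequality, $\sum_{z\in I_j}H_z(\chi_z\tilde u)$ has squared $L^2$ norm $\lesssim\sum_{I_j}a_z^2$. On its spectrum $f\gtrsim2^{-jb_*}$. By \eqref{eq:CM} and the Cauchy--Schwarz inequality in $j$,
\[
\|Hu\|_\cH^2\lesssim\sum_z\tau_z^{-b_*-1}a_z^2 .
\]
Young's inequality and the slow variation of the profile also give
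\[
\sum_y\delta_y^{-\theta}\|Hu\|_{1,y}^2\lesssim\sum_z\delta_z^{-\theta}a_z^2 .
\]
By \eqref{eq:normO} and the choice of $\gamma$, we obtain $\|Hu\|_O^2\lesssim\sum_z\delta_z^{-2\theta}\|\tilde u\|_{k,z}^2$. This is $\lesssim\|u\|_\HH^2$, by \eqref{eq:ut}, Young's inequality and Sobolev embedding.
\end{proof}

\subsection{Exact interpolation}

\begin{lemma}\label{lem:exact}
Let $w$ be negligible. For every finite $x\subset W$ there is $h\in\cH$, with $\|h\|_O\lesssim\Delta^2$, such that the following holds. Whenever $F\in\cG_S$ has critical set $x$ in $W$, so do $F\pm(w-h)$, with the same Hessians as $F$ on $x$.
\end{lemma}

\begin{proof}
If no element of $\cG_S$ has critical set $x$, take $h=0$. Otherwise fix one such element $F_0$.

\emph{Step 1: construction.} By (G2), each $\zeta\in x$ lies in the interior of a single cell $Q_z$, $z=z(\zeta)$, and $\smin F_0''(\zeta)\ge\delta_z^9$. By (F3) and $R_z\le\delta_z^{-1}$, the cell $Q_z$ contains $\lesssim\delta_z^{-10d}$ points of $x$. Apply Lemma~\ref{lem:block} to $F_0$ with $l=3$, $t=\delta_z^9$ and $\varrho=\delta_z^{77d}$. Note that $(R_z^2/t)^{6d}\le\delta_z^{-66d}$.

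Give the families $(p_\zeta)_{\zeta\in x}$ of polynomials of degree at most two the norm
\[
\max_\zeta\,\delta_{z(\zeta)}^{-N}[p_\zeta]_2(\zeta).
\]
Map such a family to the second order Taylor polynomials of $\sum_\zeta h_\zeta p_\zeta$ at the points of $x$. With $g_\zeta$ in place of $h_\zeta$, this map would be the identity, by Lemma~\ref{lem:block}(a,b). By Lemma~\ref{lem:block}(c), for a family of norm one the difference at a point of $Q_y$ is
\[
\lesssim\sum_z\delta_z^{\,N-10d-66d+77d}\jp{y-z}^{-m}\lesssim\delta_0\,\delta_y^N .
\]
So the map has an inverse of norm at most two.

By \eqref{eq:S}, $x\cap Q_y\subseteq S_y$. Hence the Taylor polynomials of $w$ form a family of norm at most one. We obtain $h=\sum_\zeta h_\zeta p_\zeta$ such that $\tilde w=w-h$ vanishes on $x$ together with its first two derivatives. By Lemma~\ref{lem:block}(c,d), \eqref{eq:CM} and \eqref{eq:normO},
\[
\|h\|_{2,y}\lesssim\delta_y^{N-76d}\le\delta_y^{21},\qquad
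\|h\|_O\lesssim\sum_z\delta_z^{N-76d}\big(\delta_z^{-77db_3/2}+\delta_z^{-1}\big)\lesssim\Delta^2 .
\]
In particular $|\tilde w'|<\sigma_y$ on $Q_y$, while $|\tilde w'|$ and $\|\tilde w''\|$ are at most $\delta_y^{20}$ on $S_y$.

\emph{Step 2: no critical point is created.} Let $F\in\cG_S$ be any function with critical set $x$ in $W$. The points of $x$ are critical for $F\pm\tilde w$, with unchanged Hessians.

Conversely, let $t\in Q_y$, $y\in I$, be critical for $F\pm\tilde w$, and write $\delta=\delta_y$. Then $|F'(t)|<\sigma_y$. So $t\in S_y$, and hence $|F'(t)|\le\delta^{20}$. By (G2), $\smin F''(t)>\delta^9$. By (F3), $F$ has a critical point $\zeta$ with $|t-\zeta|\le2\delta^{11}$.

On the segment $[t,\zeta]$ we have $|F'|\lesssim\delta^{10}$. By (G2) the segment does not meet $\partial Q_y$, and by \eqref{eq:S} it lies in $S_y$. Hence $\zeta\in x$, and
\[
0=(F\pm\tilde w)'(t)-(F\pm\tilde w)'(\zeta)=\{F''(t)+O(\delta^{10})\}(t-\zeta).
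\]
The matrix in braces is invertible, so $t=\zeta\in x$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

We may assume that $\Gamma\neq0$ and, after enlarging it, that $W$ is a finite union of cells. Suppose first that (C.1) holds.

\emph{Step 1: the profile and the kernel $|\Gamma|$.} Set
\[
\delta_z=\sup_y\,\jp{y-z}^{-d}\Big(\sum_{y'}\Gamma_{yy'}^{2-4\theta}\Big)^{1/2}.
\]
Then $\Delta_\Gamma\le\Delta\lesssim\Delta_\Gamma$, so this is a profile when $\Delta_\Gamma$ is small. Moreover $\Gamma_{zy}\le\min(\delta_z,\delta_y)$.

Identify $\Gamma$ with the self-adjoint operator on $\HH$ given by $(\Gamma u)(t)=\langle\Gamma(t,\cdot),u\rangle_\HH$. It is of trace class, as one sees by expanding the kernel in a Fourier series on a large torus and multiplying by cutoffs. Its Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|\Gamma\|_{\mathrm{HS}}^2\lesssim\sum_{z,y}\delta_z^{-2\theta}\delta_y^{-2\theta}\Gamma_{zy}^2\le\Delta_\Gamma^2 .
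\end{equation}
Let $|\Gamma|=(\Gamma^2)^{1/2}$, identified with its kernel. For $|q|\le p$, the operator $p|\Gamma|+q\Gamma$ is nonnegative and of trace class. It is therefore the covariance of a centered Gaussian element $V=V_{p,q}$ of $\HH$. This proves (i).

For (ii), let $\HH_i$ consist of the elements of $\HH$ that vanish outside $K_i$. These two closed subspaces are orthogonal. The operator $\Gamma$ maps each into the other and vanishes on the orthogonal complement of their sum. So $\Gamma^2$, and hence $|\Gamma|$, preserves each $\HH_i$ and vanishes on that complement. The kernel of $|\Gamma|$ is thus a sum of terms $u\otimes u$ with $u\in\HH_1\cup\HH_2$, which proves (ii).

\emph{Step 2: the local size of $V$.} Let $t\in Q_z$ and $|\alpha|\le k+d$. Let $e\in\HH$ represent the functional $u\mapsto\partial^\alpha u(t)$, so that $\|e\|_\HH\lesssim1$. Since $|\Gamma|e$ and $\Gamma e$ have the same norm,
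\[
\Var\partial^\alpha V(t)\le4\langle|\Gamma|e,e\rangle_\HH\lesssim\|\Gamma e\|_\HH\lesssim\Big(\sum_y\delta_y^{-2\theta}\Gamma_{zy}^2\Big)^{1/2}\le\delta_z .
\]
By Sobolev embedding, $\E\|V\|_{k,z}^8\lesssim\delta_z^4$. Hence
\begin{equation}\label{eq:Vsmall}
\PP\big(\|V\|_{k,z}>\delta_z^{1/4}\text{ for some }z\big)\lesssim\Delta^2 .
\end{equation}

\emph{Step 3: expansion for $X+HV$.} Take $V$ independent of $(X,O)$. Let $H$ be given by Lemma~\ref{lem:approx}, with $H=0$ if $\cG_S$ is empty. Condition on $O$. The operator $T=H(p|\Gamma|+q\Gamma)H^*$ on $(\cH,\|\cdot\|_O)$ is nonnegative and of trace class. By \eqref{eq:HS}, $\|T\|_{\mathrm{HS}}\lesssim\Delta$, so we may assume that $\|T\|_{\mathrm{HS}}\le1/2$.

Let $t_i$ be the eigenvalues of $T$, and let $G_i$ be the standard Gaussian coordinates of $X-\E(X\mid O)$ along its eigenvectors. Relative to the conditional law of $X$, the conditional law of $X+HV$ has density
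\[
D=\prod_i(1+t_i)^{-1/2}\exp\Big\{\frac{t_iG_i^2}{2(1+t_i)}\Big\}.
\]
Put $\mathcal Q(T)=\frac12\sum_it_i(G_i^2-1)$. This is half the double Wiener integral of $T$. It is thus defined for every self-adjoint Hilbert--Schmidt operator, and it is linear in $T$. Direct integration, conditionally on $O$, gives
\[
\E D^2=\prod_i(1-t_i^2)^{-1/2},\qquad\E\{D\mathcal Q(T)\}=\E\mathcal Q(T)^2=\tfrac12\sum_it_i^2 .
\]
Therefore $\E D^2\lesssim1$ and
\[
\E\{D-1-\mathcal Q(T)\}^2=\prod_i(1-t_i^2)^{-1/2}-1-\tfrac12\sum_it_i^2\lesssim\Delta^4 .
\]
Define, now with unconditional expectations,
\[
\mu=\E\big[\mathcal Q(H|\Gamma|H^*)\,\mathbf 1\{Y_W(X)\in\cdot\,\}\big],\qquad
\nu=\E\big[\mathcal Q(H\Gamma H^*)\,\mathbf 1\{Y_W(X)\in\cdot\,\}\big].
\]
These measures have norm $\lesssim\Delta$, and
\begin{equation}\label{eq:first}
\|\law Y_W(X+HV)-\law Y_W(X)-p\mu-q\nu\|\lesssim\Delta^2 .
\end{equation}
Also, by \eqref{eq:bad} and the Cauchy--Schwarz inequality,
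\begin{equation}\label{eq:bad2}
\PP(X+HV\notin\cG_S)=\E\big[D\,\mathbf 1\{X\notin\cG_S\}\big]\lesssim\Delta^4 .
\end{equation}

\emph{Step 4: from $X+HV$ to $X+V$.} Condition on $(O,V)$. Then $Z=X+HV$ is a smooth Gaussian field with Cameron--Martin norm $\|\cdot\|_O$. Its gradients at distinct points are nondegenerate, by the interpolation in (F2). The function $w=V-HV$ is deterministic, and $Z+w=X+V$.

Outside the event in \eqref{eq:Vsmall}, either $\cG_S$ is empty or $w$ is negligible. In the first case the hypothesis of Lemma~\ref{lem:shift} with $\cG=\cG_S$ is vacuous. In the second it holds with $r_0\lesssim\Delta^2$, by Lemma~\ref{lem:exact}. Averaging over $(O,V)$, and using Jensen's inequality, \eqref{eq:Vsmall} and \eqref{eq:bad2}, we get
\[
\|\law Y_W(X+V)-\law Y_W(X+HV)\|\lesssim\Delta^2+\{\Delta^4+\PP(X+HV\notin\cG_S)\}^{1/2}\lesssim\Delta^2 .
\]
Together with \eqref{eq:first}, this proves (iii) under (C.1).

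Under (C.2), choose an integer $k\ge\max(3,a)$ and put $k'=k+2d$. By \eqref{eq:CM}, $\HH$ embeds in $\cH$ with norm $\lesssim1$. Step~1 is unchanged. Step~3 applies with no observation and with $H$ equal to this embedding, so \eqref{eq:first} is already (iii). In this case the law of $X+V$ is absolutely continuous with respect to that of $X$, so $X+V$ is also almost surely Morse. \qed

\section{Proofs of Theorem~\ref{thm:BF} and the corollaries}\label{app:BF}

\begin{proof}[Proof of Theorem~\ref{thm:BF}]
In all the cases of the statement, $S_\varepsilon(A,B_r)\le\exp[-\{1-\varepsilon/2+o(1)\}r^2]$. Theorem~\ref{thm:mix} gives the upper bounds on letting $\varepsilon\to0$. It remains to bound $\alpha_\cL$ from below. The case $\cL=\{0\}$ reduces to $\cL=\{d\}$ by replacing $X$ with $-X$.

For a symmetric matrix $U$, let $G(U)=|\det U|$ if $U$ has index in $\cL$, and $G(U)=0$ otherwise. Let $\Sigma$ be the covariance matrix of $\{X'(0),X''(0)\}$, which is nondegenerate. For a small matrix $C$, let $\pi_C$ be the centered Gaussian density whose covariance has diagonal blocks $\Sigma$ and off-diagonal block $C$. Put
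\[
\Phi(C)=\iint G(U)G(U')\,\pi_C(0,U,0,U')\dd U\dd U' .
\]
This function is smooth near $0$, and $\Phi(0)=\rho^2$, where $\rho$ is the intensity of $\bY_\cL$. By \eqref{eq:KR}, the second order intensity at lag $t$ is $\Phi\{C(t)\}$, where $C(t)$ is the cross-covariance of $(X',X'')$ at $0$ and $t$.

By isotropy take $t=re_1$. Differentiating $c$ shows that
\[
C(re_1)=r^4\ee^{-r^2/2}\{C_0+O(1/r)\},
\]
where the only nonzero entry of $C_0$ is a one in position $(U_{11},U'_{11})$. Gaussian densities satisfy $\partial\pi_C/\partial C_{ij}=\partial_i\partial'_j\pi_C$, and $X'(0)$ is a standard Gaussian vector independent of $X''(0)$. So the $j$th derivative of $\Phi$ at $0$ in the direction $C_0$ is $m_j^2$, where
\[
m_j=(2\pi)^{-d/2}\,\frac{\mathrm d^j}{\mathrm dx^j}\Big|_{x=0}\E\,G\{X''(0)+xe_1e_1^\top\}.
\]

Condition on all entries of $U=X''(0)$ except $U_{11}$, which remains a nondegenerate Gaussian variable. By the Schur complement formula,
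\[
G(U+xe_1e_1^\top)=\begin{cases}g_0\,(u_0-U_{11}-x)_+&\text{if }\cL=\{d\},\\ g_0\,|u_0-U_{11}-x|&\text{if }\cL=\{0,\dots,d\}.\end{cases}
\]
Here $u_0$ and $g_0\ge0$ depend only on the other entries, and $g_0>0$ with positive probability. Hence $m_1<0$ in the first case and $m_2>0$ in the second. In the second case $G$ is even, so $\Phi$ is even too. Taylor's formula gives
\[
\Phi\{C(re_1)\}-\rho^2\sim\frac{m_j^2}{j!}\big(r^4\ee^{-r^2/2}\big)^j,
\]
with $j=1$ for $\cL=\{d\}$ and $j=2$ for $\cL=\{0,\dots,d\}$.

Take a fixed ball inside $A$, and a unit ball inside $B_r$ at distance $r+O(1)$ from it. The numbers $N_1,N_2$ of points of $\bY_\cL$ in these balls satisfy
\[
\Cov(N_1,N_2)\ge\exp[-\{j/2+o(1)\}r^2].
\]
The field is smooth and its derivatives of all orders at a point are jointly nondegenerate, so $N_1$ and $N_2$ have finite moments of all orders \cite[Theorem~1.2]{GS}. By stationarity these do not depend on $r$. Davydov's inequality \cite[Section~1.2]{Dou} states that, for $p>2$,
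\[
|\Cov(N_1,N_2)|\le8\,\alpha_\cL(A,B_r)^{1-2/p}\|N_1\|_p\|N_2\|_p .
\]
Letting $r\to\infty$ and then $p\to\infty$ gives $\liminf r^{-2}\log\alpha_\cL(A,B_r)\ge-j/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
(i) For bounded $A$ and small $\varepsilon$, $S_\varepsilon\{A,B(0,r)^c\}\to0$ as $r\to\infty$. By Theorem~\ref{thm:mix}, a tail event is independent of every local event, and hence of itself.

(ii) Let $\alpha_{i,j}(r)$ be the strong mixing coefficient of $(T_z)$ between sets of at most $i$ and $j$ sites at distance at least $r$. Bolthausen's theorem \cite{Bol} requires that
\[
\sum_rr^{d-1}\alpha_{i,j}(r)<\infty\quad(i+j\le4),\qquad\alpha_{1,\infty}(r)=o(r^{-d}),
\]
and that, for some $p>2$, $\E|T_0|^p<\infty$ and $\sum_rr^{d-1}\alpha_{1,1}(r)^{1-2/p}<\infty$. It yields the absolute convergence of $v$ and, when $v>0$, the central limit theorem.

For every $b'<b$, Theorem~\ref{thm:mix} gives $\alpha_{i,j}(r)=O(r^{-b'})$ for finite $i,j$, and $\alpha_{1,\infty}(r)=O(r^{d/2-b'})$. For symmetric $\cL$ both bounds are squared. All the conditions therefore hold for $p$ large. If $v=0$, the normalized sum tends to zero in $L^2$.
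\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The scales in $[\varphi,\varphi+1]$ satisfy (C.1) with common $\omega$ and $a$. The covariances for $\varphi$ and $\varphi_n$ differ by at most $n^{-d/2-\epsilon}$ times a fixed rapidly decreasing function. By Theorem~\ref{thm:comp}, the squared total variation distance between the two laws of $Y_{W_n}(X)$ is $O\{n^{d-(2-\varepsilon)(d/2+\epsilon)}\}$. This tends to zero if $\varepsilon$ is small. The events $\{|\hat\varphi_n-\varphi'|<\frac12n^{-d/2-\epsilon}\}$, for $\varphi'=\varphi$ and $\varphi'=\varphi_n$, are disjoint. Hence the two error probabilities add up to at least $1-o(1)$.
\end{proof}

\end{document}
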